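# Deriving a Minimal *I*-map of a Belief Network from Two Others is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief network can be turned into its minimal *I*-map relative to any target ordering in polynomial time. This paper asks what remains possible when the network itself is unavailable: *Given two minimal I-maps of an unknown belief network, can we efficiently derive a sparse I-map of it that is consistent with a target ordering?* With one map, the known method gives the best possible answer. With two, unless P = NP, every polynomial-time procedure that always returns such an *I*-map uses at least $n^2/25$ arcs on infinitely many $n$-node inputs that determine the network uniquely and admit an answer with at most $2n$ arcs. We also show that deciding whether two DAGs are minimal *I*-maps of a single DAG is NP-complete, and that it stays NP-hard if hidden variables are allowed. Deciding whether they are minimal *I*-maps of a single regular Gaussian distribution is complete for the existential theory of the reals. All these results hold for inputs of bounded degree.

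## 1 INTRODUCTION AND MOTIVATION

Experts who share a dependency model may draw very different belief networks (BNs), simply because they list the variables in different orders. Combining their networks calls for a way to move from one ordering to another. Matzkevich and Abramson [9] posed this task precisely: given an acyclic digraph (DAG) $D$ and a target ordering $\gamma$, derive the minimal *I*-map $D_\gamma$ consistent with $\gamma$. They proposed methods based on arc reversal. Peña [11] found an error in these methods and gave corrected versions that run in $O(n^3)$ time.

The input to these methods is a perfect map of the model. An expert's network, however, is usually only a minimal *I*-map. With one expert this causes no difficulty. The expert's network might be perfect, so the best we can safely do is reorder it. The first question raised in [9] concerns the next case, in which two DAGs are derived from one model relative to different orderings. That case suggests two further questions:

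- Can we recognize that two DAGs are minimal *I*-maps of the same model?
- If they are, can we use both to derive a sparse *I*-map relative to a third ordering?

We show that both tasks are intractable, so the number of input maps that can be handled optimally in polynomial time is exactly one, unless P = NP. Recognition is NP-complete for DAG-isomorphic models (Corollary 1) and $\exists\mathbb R$-complete for regular Gaussian models (Theorem 4). For derivation we prove a gap of $2n$ against $n^2/25$ arcs (Theorem 3). This is tight up to a constant, since the complete DAG is always an *I*-map.

Several earlier results are close to ours. Verma and Pearl showed how to test a complete list of independencies for a DAG explanation [14], and proved that recognizing moral graphs is NP-complete [15]. The hardness results for learning [2] and consensus [11] concern a search for a network with few parameters, with the ordering left free. Here all orderings are given. Li [6] proved it undecidable whether two DAGs imply a given independency over arbitrary discrete distributions. That theorem does not apply to DAG-isomorphic or Gaussian models, for which implication is decidable. Boege [1] proved $\exists\mathbb R$-completeness for the Gaussian realizability of arbitrary lists of independencies and dependencies. Theorem 4 shows that the lists supplied by two DAGs of bounded degree already suffice.

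## 2 ILLUSTRATIONS

Two small examples show what a second map contributes and where the difficulty arises.

First, let $D$ consist of three roots $a,b,c$ with a common child $m$. Relative to $(a,b,m,c)$, its minimal *I*-map lacks only the arc between $a$ and $b$. Relative to $(b,c,m,a)$, it lacks only the arc between $b$ and $c$. Reordering either map to $\gamma=(a,c,b,m)$ gives the complete DAG. Together, though, the maps say that $b$ is independent of $a$ and of $c$. In any DAG, $b$ is then independent of the pair $\{a,c\}$, so both arcs into $b$ can be dropped.

Second, consider the fork $x\leftarrow t\to y$ and the collider $x\to t\leftarrow y$. A DAG with both as *I*-maps may join $t$ to $x$ or to $y$, but cannot do both. This gives us a Boolean choice. A *minimal* *I*-map would ordinarily reveal how the choice was made, but we can prevent that. Give $t$ and $x$ a new common child $m$, and use the ordering $(t,m,x)$. The minimal *I*-map on these three nodes is now complete, whether or not $t\to x$ is present. We call $m$ a *mask*. Masks will let us conceal any chosen arcs while keeping the constraints imposed by the others.

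## 3 PRELIMINARIES

We use the notation of [9, 10]. For disjoint sets of variables, $I(X,Z,Y)$ says that $X$ is independent of $Y$ given $Z$. It is true by convention if $X$ or $Y$ is empty. The word "rest" stands for all variables not otherwise mentioned in a statement. We identify a node with its singleton, and count it among its own ancestors and descendants.

**Definition 1**: *An* intersectional graphoid *is a set of independencies closed under:*

1. **Symmetry** $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
2. **Decomposition** $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
3. **Weak union** $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
4. **Contraction** $I(X,Z,Y)$ and $I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.
5. **Intersection** $I(X,Z\cup Y,W)$ and $I(X,Z\cup W,Y)\Rightarrow I(X,Z,Y\cup W)$.

*It is a* gaussoid *if it also satisfies:*

6. **Composition** $I(X,Z,Y)$ and $I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$.
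7. **Weak transitivity** $I(x,Z,y)$ and $I(x,Z\cup t,y)\Rightarrow I(x,Z,t)$ or $I(t,Z,y)$, *for single nodes $x,y,t$.*

From now on, *model* means intersectional graphoid. A DAG defines a model by d-separation: $I(X,Z,Y)$ holds when no path from $X$ to $Y$ is active given $Z$. A path is *active* if each of its colliders has a descendant in $Z$ and none of its other interior nodes is in $Z$. Every node on an active path is an ancestor of an endpoint or of a member of $Z$.

DAGs are gaussoids [10], and so are *regular* Gaussian distributions, those with nonsingular covariance [7]. The axioms survive restriction to a subset of the variables, so DAGs with hidden variables are gaussoids too. A DAG is an *I-map* of a model if all its independencies hold in the model. It is *minimal* if no arc can be removed without losing this property.

Write $P_H(v)$ for the parents of $v$ in $H$, and $U(v)$ for the predecessors of $v$ in an ordering $\alpha$. For a model $M$, let $M_\alpha$ contain $a\to v$ exactly when $a\in U(v)$ and $I(a,U(v)\setminus a,v)$ fails.

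**Theorem 1** [10, 13]: *For a model $M$ and a DAG $H$ consistent with $\alpha$, the following are equivalent: (i) $H$ is an I-map of $M$; (ii) $I(v,P_H(v),U(v)\setminus P_H(v))$ holds in $M$ for every $v$; (iii) $H$ contains $M_\alpha$.*

We call the statement in (ii) the *local condition* at $v$. We use three standard consequences.

- **(F1)** A minimal *I*-map of $M$ equals $M_\alpha$ for every ordering $\alpha$ consistent with it.
- **(F2)** Call an arc $a\to v$ of an *I*-map $H$ *needed* if $I(a,P_H(v)\setminus a,v)$ fails. If $H$ is consistent with $\alpha$, its needed arcs are exactly those of $M_\alpha$. This follows from (ii) by contraction and decomposition.
- **(F3)** If $D$ is a DAG and $v$ is last in $\alpha$, the parents of $v$ in $D_\alpha$ form its *blanket* in $D$: its parents, its children, and its children's other parents.

**Definition 2**: *A model is a* source *of $H$ if $H$ is one of its minimal I-maps. A procedure is* safe *if, for every DAG $D$ and all orderings $\alpha,\beta,\gamma$, on input $(D_\alpha,D_\beta,\gamma)$ it returns an I-map of $D$ consistent with $\gamma$.*

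By (F1), supplying $\alpha$ and $\beta$ would add no information. For a single map $H$, the DAG $H_\gamma$ is an *I*-map of every source. Since $H$ is a source of itself, no sparser answer is safe.

## 4 CONSTRUCTING THE DAGS

We begin with a relaxed problem in which some arcs are left unspecified.

**Definition 3**: *A* template *is a pair of DAGs $A_1,A_2$ on a set $V$, consistent with orderings $\alpha_1,\alpha_2$. Each arc of each DAG is marked* required *or* optional. *A model* fits *the template if both DAGs are I-maps of it and all required arcs are needed.*

The following procedure turns a template into two ordinary DAGs $H_1,H_2$ on a larger set $V^+$.

### MASK

Start with no arcs. For each $i\in\{1,2\}$ and each $v$ that has a parent in $A_i$:

1. Let $P=P_{A_i}(v)$, and let $O\subseteq P$ contain the parents whose arcs are optional.
2. Create a new *pair* of nodes $r=r_i(v)$ and $m=m_i(v)$.
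3. In $H_i$, give $m$ the parents $P\cup r$, and give $v$ the parents $P\cup\{r,m\}$.
4. In $H_{3-i}$, give $m$ the parents $O\cup\{v,r\}$.

Form an ordering $\beta_i$ from $\alpha_i$ by inserting $r_i(v),m_i(v)$ just before each such $v$, and appending the remaining pairs. Within a pair, $r$ always precedes $m$. Then $H_i$ is consistent with $\beta_i$. There are at most $5|V|$ nodes. If $A_1,A_2$ have degree at most $\Delta$, then $H_1,H_2$ have degree at most $3\Delta+3$.

For a DAG $D$ on $V$, let $D^+$ be obtained by adding every pair, with arcs from $O\cup\{v,r\}$ into $m$. Let $\gamma$ be $\alpha_1$ followed by all the pairs.

Our first template describes an allocation problem, similar in spirit to the constraint graphs of [4]. Take a simple undirected graph whose vertices $X$ are *owners* and whose edges $T$ are *tokens*. An *allocation* gives each token to at most one of its two ends. There is also a set $S$ of *tests*. A test $s$ names an owner $x(s)$ and a nonempty set $T(s)$ of tokens incident with that owner. An allocation is *valid* if $x(s)$ receives a member of $T(s)$ for every test $s$.

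### ALLOCATE

1. Add a private node $o_x$ for each owner $x$. Put $T^*=T\cup\{o_x: x\in X\}$ and $V=S\cup T^*\cup X$.
2. Let $\alpha_1$ list $S$, then $T^*$, then $X$. In $A_1$, require $s\to t$ for each $t\in T(s)$, and require each $o_x\to x$. Add optional arcs from every token to both its ends.
3. Let $\alpha_2$ list $S$, then $X$, then $T^*$. Put $a\to v$ in $A_2$ whenever $a$ precedes $v$, $v\notin S$, and both are ancestors in $A_1$ of one owner. Require the arcs $s\to x(s)$, and make the others optional.

No arc of $A_2$ joins two owners. For an allocation $f$, let $D_f$ consist of the required arcs of $A_1$ and an arc from each allocated token to its recipient.

Finally, let $\varphi$ be a CNF formula with one to four literals per clause.

### ENCODE

1. Give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. This standard step preserves the satisfying assignments bijectively, and leaves each variable in at most three clauses.
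2. Create an owner for each variable $u$ and each clause $C$. For each occurrence of $u$ in $C$ and each $b\in\{0,1\}$, create a *relay* owner $(u,C,b)$. Join it to $u$ by a token $p(u,C,b)$, and to $C$ by a token $q(u,C,b)$.
3. Give each relay one test, consisting of its two tokens.
4. Give $u$ the tests $\{p(u,C,0),p(u,C',1)\}$, for all clauses $C,C'$ containing it, including $C=C'$.
5. Give $C$ the test $\{q(u,C,0),q(u,C,1)\}$ for each of its variables. Give it also the test $\{q(u,C,b): \text{setting } u=b \text{ satisfies } C\}$.

Every owner has a test, and every token lies in at least two tests. Each owner has a bounded number of tokens and tests, so ALLOCATE produces a template of bounded degree. Its size is linear in the number of literal occurrences in $\varphi$.

## 5 PROOF OF CORRECTNESS

We first identify DAGs that can be minimal *I*-maps of no other DAG. Call a DAG *anchored* if every non-root has at least two parents, one of which shares no ancestor with any of the others.

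**Claim 1**: *If an anchored DAG $H$ is a minimal I-map of a DAG $D$, then $D=H$.*

**Proof:** Let $v$ be a sink of $H$, with parents $P$. By (F1) and (F3), $P$ is the blanket of $v$ in $D$. We show that $v$ is a sink of $D$ with parents $P$. This is clear if $P$ is empty.

Otherwise, let $r\in P$ be the distinguished parent. For every other $b\in P$, the statement $I(r,\emptyset,b)$ holds in $H$, and hence in $D$. So $r$ is adjacent in $D$ to no other member of $P$. All children of $v$ lie in $P$, so $r$ can belong to the blanket only by being adjacent to $v$.

Any other member of $P$ is either adjacent to $v$ or a parent of a child of $v$, and that child cannot be $r$. Thus $v$ has a neighbor besides $r$. For each such neighbor $b$, the statement $I(r,\emptyset,b)$ forces $r\to v\leftarrow b$. Hence $v$ is a sink, and its parents are its whole blanket.

Now $H-v$ is an anchored minimal *I*-map of $D-v$, and induction finishes the proof. ∎

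The next two claims apply to any template. Throughout, $N$ is a model on $V^+$ and $M$ is its restriction to $V$.

**Claim 2**: *$H_1$ and $H_2$ are both I-maps of $N$ if and only if $A_1$ and $A_2$ are I-maps of $M$ and every pair satisfies*
$$I(r,\emptyset,V^+\setminus\{r,m\})\quad\text{and}\quad I(m,O\cup\{v,r\},\text{rest}).\tag{1}$$

**Proof:** The pair $r_i(v),m_i(v)$ can come last in an ordering consistent with $H_{3-i}$. So (1) is necessary, and we may assume it. By weak union and contraction,
$$I(\{r,m\},O\cup v,\text{rest}).\tag{2}$$
Also, (1) gives the local conditions of $H_i$ at the pairs appended at the end of $\beta_i$.

Fix $v\in V$, with parents $P$ in $A_i$ and predecessors $U$ in $\alpha_i$. Let $B$ consist of $v$ and, if they exist, $r_i(v)$ and $m_i(v)$. Let $U^+$ contain the nodes preceding $B$ in $\beta_i$. Given (1), contraction and weak union show that the local conditions at the nodes of $B$ are together equivalent to $I(B,P,U^+\setminus P)$.

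This statement implies $I(v,P,U\setminus P)$ by decomposition. Conversely, start from $I(v,P,U\setminus P)$. For each pair in $U^+$, the conditioning set in (2) lies in $U$. So (2) and contraction let us add these pairs to the right side, one at a time. One more application adds $B\setminus v$ to the left side, giving $I(B,P,U^+\setminus P)$. ∎

**Claim 3**:

*(a) If $N$ is a common source of $H_1,H_2$, then $M$ fits the template and $N_\gamma=(M_{\alpha_1})^+$.*

*(b) If a DAG $D$ fits the template, then $D^+$ is a common source.*

*(c) If a regular Gaussian fits the template, then some regular Gaussian is a common source.*

**Proof:** Fix $i$ and $v$, and use the notation of MASK.

(a) By Claim 2, the $A_i$ are *I*-maps and (1) and (2) hold. Suppose a required arc $a\to v$ of $A_i$ is not needed, so that $I(a,P\setminus a,v)$ holds. Since $O\subseteq P\setminus a$, statement (2) gives $I(a,(P\setminus a)\cup v,\{r,m\})$. Contraction and weak union then give $I(a,(P\setminus a)\cup\{r,m\},v)$. This contradicts the minimality of $H_i$, so $M$ fits.

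By (1), $(M_{\alpha_1})^+$ is an *I*-map of $N$. Its arcs within $V$ are needed. Its arcs into $m$ are needed too, because $m$ has the same parents in $H_{3-i}$. So it equals $N_\gamma$.

(b) The model $D^+$ satisfies (1) and restricts to $D$. By Claim 2, it remains to show that all arcs of $H_1$ and $H_2$ are needed.

An arc whose ends are adjacent in $D^+$ is needed. This covers $m\to v$, the arcs from $O\cup r$ into $m$, and the arcs of step 4. For $b\in O\cup r$, the arc $b\to v$ is needed because $b\to m\leftarrow v$ is active given $m$.

For a required parent $a$, some path in $D$ from $a$ to $v$ is active given $P\setminus a$. It stays active when $r$ and $m$ are added to the conditioning set, so $a\to v$ is needed. Extended by $v\to m$, it is active given $(P\setminus a)\cup r$, so $a\to m$ is needed.

(c) Take all means to be zero. For each pair, let $r$ and $\eta$ be fresh independent standard normal variables, and put
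$$m=v+\sum_{b\in P\cup r}c_b\,b+\eta.$$
Here $c_b=0$ for required parents, and $c_b=c$ for $b\in O\cup r$. The extended distribution is regular and satisfies (1), so Claim 2 applies.

In a regular Gaussian, an arc is needed exactly when its coefficient is nonzero in the regression of its head on its parents. Write $v=\sum_{b\in P}\theta_b\,b+e$, with $e$ independent of $P$, and set $\theta_r=0$. Then $\theta_b\ne0$ for required parents. Put $\lambda=\operatorname{Var}e/(1+\operatorname{Var}e)$, so that $0<\lambda<1$.

In $H_i$, the coefficients of $b\to m$, $m\to v$ and $b\to v$ are, respectively,
$$\theta_b+c_b,\qquad \lambda,\qquad (1-\lambda)\theta_b-\lambda c_b.$$
In $H_{3-i}$, the arcs into $m$ have coefficients $1$ and $c$. All of these are nonzero when $c$ is large. ∎

We turn to the particular template built by ALLOCATE.

**Claim 4**: *If $f$ is valid, then $D_f$ fits the template. If a gaussoid $M$ fits it, then $M_{\alpha_1}=D_f$ for some valid $f$.*

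**Proof:** Let $f$ be valid. The conditions on $A_1$ hold because $D_f$ is a subgraph of $A_1$ containing its required arcs.

Consider an arc $a\to v$ of $(D_f)_{\alpha_2}$. The tests are roots and come first, so $v\notin S$. Some path from $a$ to $v$ is active given $U(v)\setminus a$. It has no test in its interior, since such a test would block it. Hence $a$ lies in the component of $v$ in $D_f-S$, or is a test with a child in that component. Each component is an unallocated token, or an owner together with its parents. So $a$ and $v$ are ancestors in $A_1$ of one owner, and the arc belongs to $A_2$.

For each test $s$, validity provides a path $s\to t\to x(s)$. It is active given any set of other tests. Thus the required arcs of $A_2$ are needed, and $D_f$ fits.

Now let a gaussoid $M$ fit, and let $t$ be a token with ends $x,y$. From $A_2$ we get $I(x,S,y)$, since owners have only tests as parents. From $A_1$ we get $I(x,S\cup t,y)$. Indeed, a path through a test or a third owner is blocked, and $t$ is the only token joining $x$ and $y$.

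By weak transitivity, $t$ is independent of one of its ends given $S$, say $I(t,S,x)$. The DAG $A_1$ also gives $I(t,S,T^*\setminus t)$. Composition and weak union yield
$$I(t,S\cup(T^*\setminus t),x).$$
By (F1), we may place $x$ first among the owners without changing $M_{\alpha_1}$. Therefore $t\to x$ is absent from $M_{\alpha_1}$. Every token thus keeps at most one outgoing arc, and $M_{\alpha_1}=D_f$ for some allocation $f$.

If $f$ failed a test $s$, then $s$ would not be an ancestor of $x(s)$ in $D_f$. Any set of other tests would d-separate the two. The required arc $s\to x(s)$ of $A_2$ would then not be needed, a contradiction. ∎

**Claim 5**: *The valid allocations produced by ENCODE correspond bijectively to the satisfying assignments $\sigma$ of $\varphi$. Under this correspondence, $C$ receives $q(u,C,b)$ exactly when $\sigma(u)=b$.*

**Proof:** The tests of $u$ force it to receive all its tokens of one value, say $1-b$. For each clause $C$ containing $u$, the relay $(u,C,1-b)$ must then receive $q(u,C,1-b)$. Hence $C$ must receive $q(u,C,b)$, and the relay $(u,C,b)$ must receive $p(u,C,b)$.

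The value $\sigma(u)=b$ thus determines the recipient of every token associated with $u$. Every assignment gives, in this way, an allocation that passes all tests except possibly the last test of each clause. That test is passed exactly when the clause is satisfied. ∎

For a satisfying assignment $\sigma$ with allocation $f$, write $D^\sigma=(D_f)^+$. These claims lead to the following theorem.

**Theorem 2**: *Let $\varphi$ be a CNF formula with one to four literals per clause and $\ell$ literal occurrences. In polynomial time one can construct DAGs $H_1,H_2$ on $O(\ell)$ nodes, of degree bounded by an absolute constant, and an ordering $\gamma$, such that:*

1. *The DAGs that are common sources of $H_1,H_2$ are exactly the $D^\sigma$, one for each satisfying assignment. The assignment can be read from the arcs of $D^\sigma$.*
2. *Every gaussoid $N$ that is a common source has $N_\gamma=D^\sigma$ for some satisfying $\sigma$.*

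**Proof:** Apply ENCODE, ALLOCATE and MASK. Part 2 follows from Claims 3(a), 4 and 5. Each $D^\sigma$ is a common source by Claims 3(b), 4 and 5.

Each $D^\sigma$ is also anchored. A token has at least two tests as parents, and these are roots. An owner has its private root and at least one token. A mask has its private root $r$ and the node $v$. By part 2, any DAG that is a common source has some $D^\sigma$ as a minimal *I*-map. By Claim 1, it equals $D^\sigma$. ∎

**Corollary 1**: *Deciding whether two DAGs have a DAG as a common source is NP-complete, and counting such DAGs is #P-complete. The decision problem is NP-hard for every class of gaussoids containing the DAGs, including DAGs with hidden variables. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(n)}$ for any such class. All of this holds for inputs of bounded degree.*

**Proof:** A proposed DAG can be checked with $O(n^2)$ d-separation tests, which gives membership. Theorem 2 gives hardness. For the time bound, the hypothesis rules out $2^{o(\ell)}$ algorithms for 3-SAT [5]. ∎

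For DAG sources and bounded degree, the time bound is tight. Adjacent nodes of a source must be adjacent in $H_1$, which leaves $2^{O(n)}$ candidates.

**Corollary 2**: *Unless NP = RP, no polynomial-time algorithm computes $D_\gamma$ from $(D_\alpha,D_\beta,\gamma)$, even if it need only succeed when the two maps have bounded degree and $D$ is the only DAG that is a common source.*

**Proof:** By Theorem 2, it would find the satisfying assignment of every uniquely satisfiable 3-CNF formula. This implies NP = RP [12]. ∎

We now show that a safe procedure cannot even come close to the minimum.

**Theorem 3**: *Unless P = NP, every safe deterministic polynomial-time procedure returns at least $n^2/25$ arcs on infinitely many $n$-node inputs with the following properties. The two maps have bounded degree, exactly one DAG is a common source, and its minimal I-map relative to the target ordering has at most $2n$ arcs.*

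**Proof:** Let $\psi$ be a 3-CNF formula and $z$ a new variable. Let $\varphi$ have the clause $\neg z\vee C$ for each clause $C$ of $\psi$, and the clause $z\vee\neg u$ for each variable $u$ of $\psi$. The all-false assignment $\sigma_0$ satisfies $\varphi$. The other satisfying assignments set $z=1$ and satisfy $\psi$.

Apply Theorem 2. Choose a copy of $z$ and a clause owner $x$ containing it, and let $s$ be the test of the relay $(z,x,1)$. The node $s$ is a root of $H_1$, $H_2$ and every $D^\sigma$. By Claim 5, it is an ancestor of $x$ in $D^\sigma$ exactly when $\sigma(z)=1$.

*Adding two chains.* Put $\nu=|V^+|$ and $k=\nu^2$. For a DAG $G$ on $V^+$ in which $s$ is a root, obtain $G'$ by adding
$$h_{j-1}\to h_j\leftarrow w_j,\qquad c_{j-1}\to c_j\leftarrow e_j\qquad(1\le j\le k).$$
Here $h_k=s$, $c_0=x$, and all the other nodes are new. There are now $n=\nu+4k\le5k$ nodes, and degrees remain bounded. Let $W$ contain the new nodes $h_j$ and $w_j$.

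We check that the DAGs that are common sources of $H_1',H_2'$ are exactly the $(D^\sigma)'$. Let $N'$ be any model on the enlarged set, with restriction $N$ to $V^+$. Order $G'$ by listing $W$, then $s$, then the rest of $V^+$, then the second chain.

For $v\in V^+\setminus s$, let $U$ be its predecessors within $V^+$. Its local condition in $G'$ is equivalent to its local condition in $G$ together with $I(v,U,W)$. Over all such $v$, the latter statements are equivalent to $I(V^+\setminus s,s,W)$. Whether an arc of $G$ is needed depends only on $N$. The requirements at $s$ and at the new nodes do not involve $G$. Consequently:

> $G'$ is a minimal *I*-map of $N'$ if and only if $G$ is a minimal *I*-map of $N$ and $N'$ satisfies a list of conditions that does not depend on $G$.

The model $(D^\sigma)'$ satisfies this list, being a minimal *I*-map of itself, and it restricts to $D^\sigma$. So it is a common source of $H_1',H_2'$. Conversely, let a DAG $E$ be a common source. Its restriction is a gaussoid source of $H_1,H_2$, and so has some $D^\sigma$ as a minimal *I*-map. Then $(D^\sigma)'$ is a minimal *I*-map of $E$. It is anchored, so it equals $E$.

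*The target ordering.* Let $\gamma'$ be
$$w_1,\dots,w_k,\quad c_k,\dots,c_1,\quad h_0,\dots,h_{k-1},\quad V^+,\quad e_1,\dots,e_k.$$

Suppose $\sigma(z)=1$. For all $i,j$, there is a directed path in $(D^\sigma)'$ from $w_i$ to $c_j$ whose interior nodes all follow $c_j$. So the minimal *I*-map contains all $k^2\ge n^2/25$ arcs $w_i\to c_j$.

For $\sigma_0$, the node $s$ is not an ancestor of any node preceding $V^+$. We count the arcs of the minimal *I*-map as follows.

- Among the nodes preceding $V^+$, no active path joins the two chains, and no $c_j$ activates a collider in $W$. So $W$ keeps its own arcs, at most $2k$ of them. Each $c_j$ has no parent other than $c_{j+1}$.
- A path into $V^+$ from an earlier new node must start at $h_{k-1}$, $w_k$ or $c_1$, or be blocked there. So at most $\nu(\nu-1)/2+3\nu\le k$ arcs enter nodes of $V^+$, since $\nu\ge5$.
- The parents of $e_j$ lie in its blanket $\{c_{j-1},c_j\}$.

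The total is at most $6k\le2n$.

Run a safe procedure on $(H_1',H_2',\gamma')$. Its output must be an *I*-map of every DAG that is a common source. If $\psi$ is satisfiable, the output therefore has at least $n^2/25$ arcs. If $\psi$ is unsatisfiable, the input has the properties listed in the theorem. Were the output smaller than $n^2/25$ on all but finitely many such inputs, counting its arcs would decide 3-SAT. ∎

## 6 GAUSSIAN MODELS

In a Gaussian model the effects of different paths can cancel, which lets two maps express arithmetic. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. Real solvability of polynomial equations is complete for it [8]. After naming intermediate results, we may take all equations to have the forms $u=1$, $u+v=w$ and $uv=w$.

We pass through a problem about matrices. A *pattern* specifies exactly which entries of a real matrix $K$, with rows $T$ and columns $S$, are nonzero. It also lists a set $X$ of *relations*. A relation $x$ names rows $T(x)$ and columns $S(x)$. It demands that some combination of these rows, with every coefficient nonzero, vanish on these columns. Collecting the coefficients in a matrix $L$, we need
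$$L_{xt}\ne0\iff t\in T(x),\qquad (LK)_{xs}=0\ \text{ for } s\in S(x).\tag{3}$$

The next encoding adapts the classical idea, due to von Staudt, of doing arithmetic with cross-ratios (see [8]).

**Claim 6**: *Deciding whether a pattern is realizable is $\exists\mathbb R$-hard. This holds when each relation names at most three rows, each row is in boundedly many relations, and each row and column has boundedly many nonzero entries.*

**Proof:** Start with a system of equations as above. Replace each unknown by a difference $u^+-u^-$, move negative terms to the other side, and name all intermediate values. The new equations have the forms $u=1$, $u=v$, $u+v=w$ and $uv=w$. If the original system is solvable, the new one has a positive solution. Any real solution of the new system solves the original. So we may ask for a solution in nonzero reals. Using copies chained by equalities, we may assume that each unknown occurs in at most three equations, and at most once in each.

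A *cell* $(t,t';s,s')$ is a $2\times2$ submatrix with nonzero entries. Its *value* is
$$K_{ts}K_{t's'}\,/\,(K_{ts'}K_{t's}).$$
Two cells have equal values exactly when they differ by a rescaling of rows and columns. A relation on the two rows and two columns of a cell says that its value is 1. We then call the cell *flat*.

Give each unknown a cell and each equation a block, all on disjoint rows and columns. Label cells within the blocks as follows.

- For $u=1$, use a flat cell labeled $u$.
- For $u=v$, use a cell with both labels.
- For $uv=w$, use a full $2\times3$ block. Label the cells on columns $(1,2)$, $(2,3)$ and $(1,3)$ by $u$, $v$ and $w$.
- For $u+v=w$, use a block with the nonzero positions of
$$\begin{pmatrix}u&1&1&0\\ v&1&0&1\\ w&1&1&1\\ 1&1&0&0\end{pmatrix}.$$
Label the cells $(i,4;1,2)$, for $i=1,2,3$, by $u,v,w$. Make $(1,3;2,3)$ and $(2,3;2,4)$ flat. Add a relation on rows $1,2,3$ and columns $1,3,4$.

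In each block, the possible values of the labeled cells are exactly the nonzero solutions of its equation. This is immediate in the first three cases. In the fourth, rescaling and the two flat cells bring the block to the displayed form. Columns 3 and 4 force the coefficients of the last relation to be proportional to $(1,1,-1)$. Column 1 then says $u+v=w$.

It remains to link an unknown's cell $(t,t';s,s')$ to each cell $(a,a';b,b')$ bearing its label. Add a *bridge* cell $(t,t';b,b')$, and make these four cells flat:
$$(t,t';s,b),\quad(t,t';s',b'),\quad(t,a;b,b'),\quad(t',a';b,b').$$
They say that the bridge is a column rescaling of the unknown's cell and a row rescaling of the labeled cell. Such a bridge exists exactly when the two values agree. Different bridges occupy different entries, outside all the blocks, so they can be chosen independently. All remaining entries are zero. The pattern is realizable exactly when the system has a solution in nonzero reals, and it meets the stated bounds. ∎

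To keep the second DAG sparse, we embed $L$ in a sparse orthogonal matrix. This device is borrowed from the block-encoding of sparse matrices in quantum computation [3].

**Claim 7**: *From a pattern as in Claim 6, one can construct in polynomial time a template of bounded degree that is fitted by a regular Gaussian exactly when the pattern is realizable.*

**Proof:** Let $E=\{(x,t):t\in T(x)\}$, and let $J$ be the disjoint union of $X$, $T$ and $E$. Partition $J$ in two ways. The first partition groups each $t$ with the pairs $(x,t)$, and leaves each $x$ alone. The second groups each $x$ with the pairs $(x,t)$, and leaves each $t$ alone. All classes have bounded size.

The nodes of the template are the elements of $S$, and nodes $y_j,z_j$ for $j\in J$. The DAG $A_1$ has these arcs:

- A required arc $s\to y_t$ whenever $K_{ts}$ is to be nonzero.
- An arc $y_j\to z_k$ whenever the class of $j$ in the first partition meets the class of $k$ in the second. The arcs $y_t\to z_x$ with $t\in T$ and $x\in X$ are required, and the others are optional.

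Note that $y_t\to z_x$ is present exactly when $(x,t)\in E$. The DAG $A_2$ lists $S$, then the $z$'s, then the $y$'s. Its arcs are all optional:

- The arcs $s\to y_t$ of $A_1$, and the reverses of the arcs $y_j\to z_k$ of $A_1$.
- An arc $s\to z_k$ whenever $s$ is an ancestor of $z_k$ in $A_1$, except when $k\in X$ and $s\in S(k)$.

Both DAGs have bounded degree.

Suppose a regular Gaussian fits, and take its mean to be zero. Let $K$ and $L$ hold the regression coefficients of the required arcs of $A_1$. They have the prescribed nonzero entries. Only the $y_t$ with $t\in T$ have parents in $A_1$, so the coefficient of $s$ in the regression of $z_x$ on $S$ is $(LK)_{xs}$. By $A_2$, this coefficient vanishes for $s\in S(x)$. Thus (3) holds.

Conversely, let $K,L$ realize the pattern, and take a small $\delta>0$. Choose an orthogonal matrix $F$, block diagonal for the first partition, whose column $t$ has entry $\delta L_{xt}$ at each pair $(x,t)$. This is possible: use the entry at $t$ to make the column a unit vector, and complete each block to an orthonormal basis. Similarly, choose an orthogonal $G$, block diagonal for the second partition, whose column $x$ has entry $\delta$ at each pair $(x,t)$.

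The matrix $Q=G^{\mathsf T}F$ is orthogonal. Its entry $Q_{kj}$ vanishes unless $y_j\to z_k$ is in $A_1$, and $Q_{xt}=\delta^2L_{xt}$. Extend $K$ by zero rows to a matrix $\hat K$ with rows $J$. With $\mathbf s,\varepsilon,\varepsilon'$ independent standard normal vectors, put
$$\mathbf y=\hat K\mathbf s+\varepsilon,\qquad \mathbf z=Q\mathbf y+\varepsilon'.$$
This distribution is regular. It has $A_1$ as an *I*-map, and the required arcs are needed. Since $Q$ is orthogonal,
$$\mathbf z\mid\mathbf s\ \sim\ \mathcal N\big(Q\hat K\mathbf s,\ 2\,\mathrm{Id}\big),\qquad \mathbf y\mid\mathbf s,\mathbf z\ \sim\ \mathcal N\big(\tfrac12(\hat K\mathbf s+Q^{\mathsf T}\mathbf z),\ \tfrac12\mathrm{Id}\big).$$
Both covariances are diagonal. Also $(Q\hat K)_{xs}=\delta^2(LK)_{xs}=0$ for $s\in S(x)$. So each conditional mean involves only parents in $A_2$, and $A_2$ is an *I*-map. ∎

**Theorem 4**: *Deciding whether two DAGs are minimal I-maps of one regular Gaussian distribution is $\exists\mathbb R$-complete, even for DAGs of bounded degree.*

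**Proof:** Hardness follows from Claims 6, 7, 3(a) and 3(c). For membership, $H_i$ is a minimal *I*-map exactly when the inverse covariance matrix has the form
$$(\mathrm{Id}-B_i)^{\mathsf T}\,\Omega_i\,(\mathrm{Id}-B_i),$$
where $\Omega_i$ is positive diagonal and $(B_i)_{va}\ne0$ precisely for the arcs $a\to v$ of $H_i$. Equating the two expressions gives an existential sentence of polynomial size. ∎

**Corollary 3**: *Some pair of DAGs has a regular Gaussian as a common source, but none whose covariance matrix is rational.*

**Proof:** Encode $u^2=2$. A rational covariance matrix would give rational regression coefficients, rational cell values, and hence a rational solution. ∎

## 7 SUMMARY

We asked whether minimal *I*-maps can still be derived efficiently when a model is known only through two other minimal *I*-maps. Even at bounded degree, there are two obstacles:

- Recognizing that the maps have a common source is NP-complete for DAGs, NP-hard for DAGs with hidden variables, and $\exists\mathbb R$-complete for regular Gaussians.
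- Unless P = NP, a safe polynomial-time procedure must sometimes return $\Omega(n^2)$ arcs when the maps determine the network and $O(n)$ arcs suffice.

These are worst-case results, and the orderings in our constructions are chosen adversarially. We have not tried to find the smallest degree at which they hold. Whether maps drawn relative to random orderings are easier to combine remains open.
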